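# Asynchronous Discretization of Lossless Hybrid Trajectories over Unbounded Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discretization of hybrid trajectories whose mode changes do not occur at multiples of the sampling period $\delta$. We consider finitely many linear modes and *neutral* trajectories, along which the effect of a timing error is neither amplified nor damped beyond a constant factor. All trajectories of lossless switched linear systems are neutral. We prove that, for small $\delta$, the mode changes can be moved to multiples of $\delta$ so that their displacements and the relative error on states never exceed $\varepsilon=O(\delta\log(1/\delta))$, provided they were at least $\varepsilon$ apart. The bound holds for infinite trajectories and is optimal up to the logarithm. We derive a sound discrete-time abstraction of bounded hybrid automata with isometric flows, restricted resets, and a minimal dwell time. We also show that neutrality cannot be replaced by Lyapunov stability, and that, already for two rotations, the new switching times cannot be chosen with bounded lookahead.

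## 1 Introduction

A hybrid system changes mode at arbitrary real times, whereas a digital implementation or a discrete-time analysis considers only the multiples of a sampling period $\delta$. Cousot [5] developed a theory of correspondences between hybrid trajectories with different timelines and asked which of them survive discretization. His results on discretized transition systems assume that all mode changes already occur at multiples of $\delta$ [5, (63)]. Without this assumption the mode changes must be moved. Each move perturbs the state, so an infinite trajectory is perturbed infinitely often.

To our knowledge, the existing error bounds over unbounded time rest on one of two mechanisms. Either the flows commute, as for clocks [10], so that only accumulated durations matter. Or the system is incrementally asymptotically stable, so that old errors fade [7,12]. The bound of [12] on the effect of switching delays becomes infinite as the rate of decay tends to zero. Other results hold on a bounded time interval [14,16], replace the flows by a nondeterministic overapproximation [19], or put no limit on the switching rate [11].

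We consider systems to which neither mechanism applies. Ideal switched circuits, rigid motions, and closed quantum systems have noncommuting flows and never forget an error. We show that sampling errors can nevertheless be made to cancel forever. For finitely many linear modes, every neutral trajectory with a minimal dwell time is followed within $O(\delta\log(1/\delta))$ by an exact trajectory of the same flows, with the same sequence of modes, that switches only at multiples of $\delta$ (theorem 2). No controllability or genericity is assumed.

This correspondence has to be established on whole trajectories. For a system of two rotations, any method that fixes each switching time after reading boundedly many further configurations makes an error larger than $1/20$, however small $\delta$ is (theorem 5).

To first order, the problem is one of balancing vectors so that all partial sums stay small, which was solved by Bárány and Grinberg [3] (see [2] for a survey). This leaves commutator errors of order $\delta^2$ at every step, and these may add up. We first prove a balancing theorem for products of matrices whose bound is logarithmic in their number. We then show that any piece of trajectory, however long, behaves like a product of $\delta^{-O(1)}$ factors.

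Section 2 contains the balancing theorem. Section 3 defines switched trajectories, their discretization, and neutrality. Section 4 states the main theorem and the steps of its proof. Section 5 adds guards and resets, and section 6 considers stepwise discretization. Section 7 concludes. The proofs are in the appendix.

## 2 Walks in matrix groups

### 2.1 Walks

Matrices are real and square, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\log$ is the matrix logarithm near the identity $I$. A *walk* is a finite sequence $X=\langle X_1,\dots,X_n\rangle$ of matrices, called its *steps*. Its partial products, end, and amplitude are

$$\Pi_i(X)\triangleq e^{X_i}\cdots e^{X_1},\qquad \mathsf{end}(X)\triangleq\Pi_n(X),\qquad |X|\triangleq\max_i\,\max\big(\|X_i\|,\|\Pi_i(X)-I\|\big).\tag{1}$$

We let $\Pi_0(X)\triangleq I$. The empty walk has amplitude $0$.

**Lemma 1.**

(a) *If $|X|\le 1/4$, every contiguous subsequence of $X$ has amplitude at most $3|X|$.*

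(b) *Assume that $\|G_i\cdots G_1-I\|\le1/4$ and $\|G'_i-G_i\|\le\theta$ for all $i\le n$, where $n\theta\le1/4$. Then $\|G'_i\cdots G'_1-G_i\cdots G_1\|\le4n\theta$ for all $i\le n$.*

(c) *If $|X|\le1/10$ and the steps of $X$ lie in a Lie algebra $\mathfrak h$ of matrices, then $\log\Pi_i(X)\in\mathfrak h$ for all $i$.*

(d) *Let $H_j$ be matrices, $x_j,y_j$ be reals, $X=\langle x_jH_j\rangle_j$, and $\widetilde H_j=\Pi_{j-1}(X)^{-1}H_j\,\Pi_{j-1}(X)$. Then*

$$\Pi_i\big(\langle(x_j+y_j)H_j\rangle_j\big)=\Pi_i(X)\;\Pi_i\big(\langle y_j\widetilde H_j\rangle_j\big).\tag{2}$$

### 2.2 Rulers

A *ruler* is a set of matrices $(r+\mathbb Z)H$ with $r\in\mathbb R$. Its *pitch* is $\|H\|$. A walk goes *through* rulers $L_1,\dots,L_n$ if its $i$-th step belongs to $L_i$ for every $i$.

**Theorem 1.** *For every $N$ there is $C_N$ with the following property. If $n\ge1$ rulers of $N\times N$ matrices have pitch at most $h$, and $0<C_Nh\ln(2n)\le1$, then some walk through them has amplitude at most $C_Nh\ln(2n)$.*

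The proof uses a smooth bump function on the general linear group that is almost band-limited along every ruler. As in Shannon's interpolation [17], the bump is almost a linear combination of its translates along the ruler. So it survives $n$ successive steps and truncations, which forces some walk to survive. This is an operator analogue of the Gaussian distributions used to control walks in vector balancing [1,13].

## 3 Switched trajectory semantics

**Modes.** We fix a finite set $\mathsf Q$ of modes and $N\times N$ matrices $A_q$, $q\in\mathsf Q$. In mode $q$ the state obeys $\dot x=A_qx$. Affine flows are included by adding a constant coordinate. We write $\mathfrak g_P$ for the Lie algebra generated by $\{A_q\mid q\in P\}$, and $\mathfrak g\triangleq\mathfrak g_{\mathsf Q}$.

**Schedules.** A *schedule* is a finite or infinite sequence of *configurations* $\langle q_i,d_i\rangle$, $i\ge1$, each consisting of a mode and a finite duration $d_i>0$. Consecutive modes may be equal. The switching times are $t_0\triangleq0$ and $t_i\triangleq d_1+\dots+d_i$. They must tend to infinity if the schedule is infinite.

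**Trajectories.** The trajectory from state $x$ is $t\mapsto\Phi(t)x$, where $\Phi_0\triangleq I$ and

$$\Phi(t)\triangleq e^{(t-t_{i-1})A_{q_i}}\Phi_{i-1}\quad\text{for }t\in[t_{i-1},t_i],\qquad\Phi_i\triangleq\Phi(t_i).\tag{3}$$

**Retimings.** A *retiming* of a schedule is a schedule with the same sequence of modes. Its data are written $\overline d_i$, $\overline t_i$, $\overline\Phi$. It is *$\delta$-sampled* if all $\overline t_i$ are multiples of $\delta$. It is *$\varepsilon$-accurate* if

$$|\overline t_i-t_i|\le\varepsilon\qquad\text{and}\qquad\|\overline\Phi(t)x-\Phi(t)x\|\le\varepsilon\|\Phi(t)x\|\tag{4}$$

for all $i$, all $x$, and all $t$ at which both trajectories are defined. The second condition is a state-based correspondence between trajectories in the sense of [5, (34)]. One retiming must serve all initial states.

**Neutrality.** A schedule is *$\kappa$-neutral*, $\kappa\ge1$, if

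$$\forall t\,.\,\forall X\in\mathfrak g\,.\quad\|\Phi(t)^{-1}X\Phi(t)\|\le\kappa\|X\|\ \wedge\ \|\Phi(t)X\Phi(t)^{-1}\|\le\kappa\|X\|.\tag{5}$$

*Example 1 (Neutral schedules).* If the $A_q$ commute, every schedule is $1$-neutral. A schedule along which $\Phi(t)$ and $\Phi(t)^{-1}$ have norm at most $R$ is $R^2$-neutral. This covers rigid motions along a bounded trajectory. It also covers all schedules of a *lossless* system, that is, one whose modes all conserve the same positive definite quadratic energy. □

*Example 2 (Two rotations).* Identify $\mathbb R^4$ with the quaternions and take the modes $\dot x=\mathbf i\,x$ and $\dot x=\mathbf j\,x$. Equivalently, a two-level quantum system is rotated about one of two orthogonal axes. The flows do not commute, and every schedule is $1$-neutral. □

## 4 Trajectory-based discretization

### 4.1 Accuracy over unbounded time

**Theorem 2.** *For every finite family $\langle A_q\rangle_{q\in\mathsf Q}$ and every $\kappa\ge1$ there are $C$ and $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and*

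$$\varepsilon=C\,\delta\ln(1/\delta).$$

*Then every finite or infinite $\kappa$-neutral schedule whose durations are at least $\varepsilon$ has a $\delta$-sampled $\varepsilon$-accurate retiming.*

A switching time that is an odd multiple of $\delta/2$ must move by at least $\delta/2$, so the order of $\varepsilon$ is optimal up to the logarithm. If configurations have a fixed minimal duration, as in [5], the condition on durations holds for all small $\delta$.

### 4.2 Errors as walks

To treat the displacement of switching times as one more error, we replace $A_q$ by $\operatorname{diag}(A_q,1)$ in sections 4.2–4.4. This preserves $\kappa$-neutrality. We let $\rho\triangleq\delta\ln(1/\delta)$.

All statements in these sections concern $\kappa$-neutral schedules and sufficiently small $\delta$. Constants, including the threshold on $\delta$, may depend on the $A_q$, on $\kappa$, and on the numerical parameters of a lemma. They never depend on $\delta$ or on the schedule.

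Let $\eta_i\triangleq\overline d_i-d_i$. By (2),

$$\overline\Phi_i=\Phi_iE_i,\qquad E_i\triangleq e^{\eta_iB_i}\cdots e^{\eta_1B_1},\qquad B_i\triangleq\Phi_{i-1}^{-1}A_{q_i}\Phi_{i-1}.\tag{6}$$

The $B_i$ are bounded by (5). The last diagonal entry of $E_i$ is $e^{\overline t_i-t_i}$. The duration $\overline d_i$ is a multiple of $\delta$ if and only if $\eta_iB_i$ lies on the ruler $L_i\triangleq(-d_i/\delta+\mathbb Z)\,\delta B_i$, whose pitch is $O(\delta)$.

A *window* $W$ is a finite interval of ranks of configurations. A *rounding* of $W$ is a walk through the rulers $L_i$, $i\in W$. We need roundings of amplitude $O(\rho)$ for all windows. Theorem 1 provides them for windows of length $\delta^{-O(1)}$.

### 4.3 Summaries

Let $K,a\ge1$. A *$(K,a)$-summary* of $W$ is a sequence of at most $\delta^{-K}$ rulers of pitch at most $K\delta$ with the following property. For every walk $Y$ through these rulers with $|Y|\le1/K$, there is a rounding $X$ of $W$ such that

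$$|X|\le K(|Y|+\rho)\qquad\text{and}\qquad\|\mathsf{end}(X)-\mathsf{end}(Y)\|\le\delta^a.\tag{7}$$

A summary remains one when $K$ increases. A single configuration is summarized by its own ruler.

**Lemma 2.**

(a) *A window with a $(K,a)$-summary has a rounding of amplitude $O(\rho)$.*

(b) *Let $b\ge0$. A concatenation of at most $\delta^{-b}$ windows with $(K,a+b+1)$-summaries has a $(7K+b,a)$-summary.*

### 4.4 Phases

Let $W$ begin at rank $u+1$ and let $P\neq\emptyset$ be its set of modes. Cut $W$, from the left, into shortest pieces in which all modes of $P$ occur. These are its *phases* (the arch factorization of [9]). They are followed by a possibly empty tail in which some mode of $P$ is missing. A phase without its last configuration also misses a mode.

Define $\mathfrak h_W\triangleq\Phi_u^{-1}\mathfrak g_P\Phi_u$. For $i\in W$, the matrix $\Phi_i\Phi_u^{-1}$ is a product of exponentials of elements of $\mathfrak g_P$, so conjugation by it preserves $\mathfrak g_P$. Hence $B_i\in\mathfrak h_W$, and $\mathfrak h_V=\mathfrak h_W$ for every subwindow $V$ with the same set of modes.

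Each phase generates this algebra, uniformly in its length and durations.

**Lemma 3.** *There is $\gamma>0$ with the following property. Let $V$ be a phase with modes $P$, let $i_q$ be the first rank of mode $q$ in $V$, and let $\nu=\dim\mathfrak h_V$. Let $H_q\in\mathfrak h_V$ satisfy $\|H_q-B_{i_q}\|\le\gamma$ for $q\in P$. Then there are iterated Lie brackets $M_1,\dots,M_\nu$ of the $H_q$, of lengths between $1$ and $\nu$, such that $\|\sum_jc_jM_j\|\ge\gamma\sum_j|c_j|$ for all reals $c_j$.*

Among many phases, many offer almost the same generators. Lengthening or shortening one configuration by $\delta$ in each of them spells out any word we choose. Commutator words then reach all directions, as in Chow's theorem [4] and the Solovay–Kitaev construction [6]. So a window with many phases can absorb an incoming error $G$ and needs only boundedly many rulers.

**Lemma 4.** *For every $a\ge1$ there is $b\ge1$ such that, for every $c$, there is $C\ge1$ with the following property. Let $W$ have at least $\delta^{-b}$ phases and a rounding of amplitude at most $c\rho$. Let $\|G-I\|\le\rho$ and $\log G\in\mathfrak h_W$. Then there are $\dim\mathfrak h_W$ rulers of pitch at most $C\delta$ such that, for every walk $Y$ through them with $|Y|\le1/C$, some rounding $X'$ of $W$ satisfies*

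$$|X'|\le C(|Y|+\rho)\qquad\text{and}\qquad\|\mathsf{end}(X')\,G-\mathsf{end}(Y)\|\le\delta^a.\tag{8}$$

An induction on the number of modes now removes all dependence on length.

**Lemma 5.** *For all $m\ge0$ and $a\ge1$ there is $K$ such that every window with at most $m$ modes has a $(K,a)$-summary.*

Theorem 2 follows from lemmas 5 and 2(a) by compactness.

### 4.5 Stability does not replace neutrality

One might expect dissipation to help, since it can only shrink errors. But it can also make them irreversible.

**Theorem 3.** *There are two linear modes on $\mathbb R^3$, neither of which increases the norm, a periodic schedule, and a state $x$ with the following properties. We have $\|\Phi(t)x\|=1$ for all $t$. For every $\delta>0$, every $\delta$-sampled retiming with $\sup_i|\overline t_i-t_i|<\infty$ satisfies $\overline\Phi(t)\to0$ as $t\to\infty$.*

## 5 Trajectory-based discretization of hybrid automata

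**Isometric automata.** An *isometric automaton* $\mathcal H$ has finitely many modes and edges, a set of initial modes and states, and a minimal duration $\zeta>0$. Its state is divided into blocks $x^j$ that evolve in mode $q$ by

$$\dot x^j=S^j_qx^j+v^j_q,\qquad S^j_q\text{ skew-symmetric}.\tag{9}$$

Each mode has an invariant, which is an arbitrary bounded set of states. Each edge has a guard, which is an arbitrary set of states, and may reset some blocks to constants. A block that is reset by some edge must have $S^j_q=0$ in all modes (a *stopwatch*) or $v^j_q=0$ in all modes (a *free oscillator*). For example, the clock and the water level of the tank in [5, example 3] are stopwatches.

**Semantics.** A trajectory is a finite or infinite sequence of flows of finite duration at least $\zeta$, starting from an initial mode and state. Each flow stays in the invariant of its mode, endpoints included. Consecutive flows are linked by an edge whose guard holds before its resets are applied. The set of trajectories is $[\![\mathcal H]\!]$, and $[\![\mathcal H]\!]_\delta$ is the subset of those whose switching times are multiples of $\delta$.

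For $\varepsilon<\zeta$, the automaton $\mathcal H^\varepsilon$ has minimal duration $\zeta-\varepsilon$, and its guards and invariants are the closed $\varepsilon$-neighbourhoods of those of $\mathcal H$. Its flows, resets, and initial states are unchanged.

**Relation between trajectories.** Since resets are discontinuous, we compare trajectories after aligning their timelines. We let $\langle\sigma,\overline\sigma\rangle\in R_\varepsilon$ if the two trajectories have the same initial mode and state, take the same edges, and satisfy

$$\forall t\,.\quad|\lambda(t)-t|\le\varepsilon\ \wedge\ \|\overline\sigma(\lambda(t))-\sigma(t)\|\le\varepsilon,$$

where $\lambda(t_i)=\overline t_i$ and $\lambda$ is affine between switching times.

**Theorem 4.** *For every isometric automaton $\mathcal H$ there are $C$ and $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $\varepsilon=C\delta\ln(1/\delta)$,*

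$$\forall\sigma\in[\![\mathcal H]\!]\,.\,\exists\overline\sigma\in[\![\mathcal H^\varepsilon]\!]_\delta\,.\,\langle\sigma,\overline\sigma\rangle\in R_\varepsilon.\tag{10}$$

**Verification by discretization.** Property (10) is an abstraction of hybrid semantics in the sense of [5, (37)]. To prove that $\mathcal H$ never enters a set of bad states, it is therefore sufficient to prove that no trajectory of $[\![\mathcal H^\varepsilon]\!]_\delta$ comes within $\varepsilon$ of that set.

Conversely, assume that for some $\varepsilon'>0$ no trajectory of $\mathcal H^{\varepsilon'}$ comes within $\varepsilon'$ of the set. Then this sufficient condition holds for all small $\delta$, because $[\![\mathcal H^\varepsilon]\!]_\delta\subseteq[\![\mathcal H^{\varepsilon'}]\!]$.

## 6 Transition-based discretization

A simulation builds the abstract trajectory one configuration at a time, as the concrete one unfolds [5, theorem 4]. We ask whether theorem 2 can be obtained in this way.

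A *$\delta$-discretizer* maps infinite schedules to $\delta$-sampled retimings. It has *lookahead $k$* if $\overline t_i$ depends only on the first $i+k$ configurations. It may remember the entire past and need not be computable.

*Example 3 (Commuting flows).* Assume that the $A_q$ commute and that durations have a fixed lower bound. Round down to a multiple of $\delta$ the total time spent so far in each mode. Then $E_i=\exp(\sum_qe_qA_q)$ with $|e_q|<\delta$. This classical construction has lookahead $0$ and accuracy $O(\delta)$. □

**Theorem 5.** *Consider the two rotations of example 2. For every $0<\delta\le1$, every $k\in\mathbb N$, and every $\delta$-discretizer with lookahead $k$, there is a schedule with durations in $[1,5]$ whose image is not $\frac1{20}$-accurate.*

By theorem 2, the same schedule has a $\delta$-sampled retiming of accuracy $O(\delta\ln(1/\delta))$ when $\delta$ is small. The proof adapts the classical adversary of vector balancing games [18], who always offers a direction orthogonal to the current error.

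## 7 Conclusion

For finitely many linear modes and a minimal dwell time, the discretization of neutral trajectories converges uniformly over unbounded time, at an almost optimal rate. Errors need not decay for this to happen, since the freedom in the choice of sampling instants is enough to cancel them. Already for two rotations, this choice cannot be made with bounded lookahead.

The constants are not explicit, and the sampled system of theorem 4 still has infinitely many states in general. We do not know whether the factor $\ln(2n)$ can be removed from theorem 1, as it can for commuting matrices by [3]. This would remove the logarithm from theorem 2.

## A Proofs for Section 2 (Walks in matrix groups)

We use two standard consequences of the Baker–Campbell–Hausdorff formula (see [8]). If $\|X\|+\|Y\|\le1/4$, then $\log(e^Xe^Y)$ lies in the Lie algebra generated by $X$ and $Y$. For small $X$ and $Y$,

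$$\log(e^Xe^Ye^{-X}e^{-Y})=[X,Y]+O\big(\|X\|\,\|Y\|\,(\|X\|+\|Y\|)\big).\tag{11}$$

*Proof of lemma 1.* Write $\Pi_i$ for $\Pi_i(X)$.

(a) We have $\|\Pi_j\Pi_i^{-1}-I\|\le\|\Pi_j-\Pi_i\|\,\|\Pi_i^{-1}\|\le2|X|/(1-|X|)\le3|X|$.

(b) Let $F_i=G_i\cdots G_1$ and $F'_i=G'_i\cdots G'_1$. Then

$$F_i^{-1}F'_i=\big(I+F_i^{-1}(G'_i-G_i)F_{i-1}\big)\,F_{i-1}^{-1}F'_{i-1},$$

and the first factor is within $2\theta$ of $I$. So $\|F_i^{-1}F'_i-I\|\le e^{2n\theta}-1\le3n\theta$. Multiply by $\|F_i\|\le5/4$.

(c) Use induction on $i$, noting that $\|X_i\|+\|\log\Pi_{i-1}\|\le1/4$.

(d) Use induction on $i$ and $e^{(x_i+y_i)H_i}\Pi_{i-1}=e^{x_iH_i}\Pi_{i-1}e^{y_i\widetilde H_i}=\Pi_i\,e^{y_i\widetilde H_i}$. □

*Proof of theorem 1.* Let the rulers be $(r_i+\mathbb Z)H_i$. Replace $H_i$ by $\operatorname{diag}(H_i,h)$, whose norm is $h$. It is sufficient to treat these new rulers. We work in the complex space $L^2$ of $\mathrm{GL}_{N+1}(\mathbb R)$ with the Haar measure $\mu=|\det g|^{-N-1}dg$. The constants $c_1,c_2$ below depend only on $N$.

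– *The bump.* Let $k=\lceil\log_2(4n)\rceil$, and let $0<R\le1/6$ be chosen below. Define

$$U=\{g\mid\|g-I\|_F<R\},\qquad\psi(g)=\max\big(0,\,1-\|g-I\|_F^2/R^2\big)^{k+1},$$

where $\|\cdot\|_F$ is the Frobenius norm. The function $\psi$ is of class $C^k$ with compact support.

Fix one ruler $(r+\mathbb Z)H$. The operators $(V_tf)(g)=f(e^{-tH}g)$ form a strongly continuous unitary group. By Stone's theorem [15], $V_t=e^{\mathrm it\Lambda}$ for a self-adjoint operator $\Lambda$. The function $\psi$ is in the domain of $\Lambda^k$. Moreover, $|\Lambda^k\psi(g)|$ is the modulus of the $k$-th derivative of $\psi(e^{-tH}g)$ at $t=0$, which vanishes outside $U$.

For $g\in U$ and $t$ near $0$, we have $\psi(e^{-tH}g)=\varphi(t)^{k+1}$ for the entire function

$$\varphi(z)=1-R^{-2}\textstyle\sum_{j,l}\big((e^{-zH}g-I)_{jl}\big)^2.$$

If $|z|\le R/h$, then $\|e^{-zH}g-I\|_F\le2R\|g\|_F+R$, so $|\varphi(z)|\le c_1$. Cauchy's inequality gives $|\Lambda^k\psi|\le k!\,c_1^{k+1}(h/R)^k$ on $U$.

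On the concentric ball of radius $R/2$ we have $\psi\ge(3/4)^{k+1}$. The measure of this ball is at least $\mu(U)$ times a positive constant depending only on $N$. Therefore

$$\|\Lambda^k\psi\|_2\le(c_2kh/R)^k\,\|\psi\|_2.$$

Take $R=2c_2kh$, and choose $C_N$ so that $6R\le C_Nh\ln(2n)$ for all $n$. Then $R\le1/6$ by hypothesis, and $\|\Lambda^k\psi\|_2\le\|\psi\|_2/(4n)$.

– *Interpolation.* Let $\chi$ be a smooth $2\pi$-periodic function with $|\chi|\le1$ and $\chi(\xi)=e^{-\mathrm ir\xi}$ on $[-1,1]$. Its Fourier coefficients $\widehat\chi_m$ are absolutely summable. Define

$$T=\sum_{m\in\mathbb Z}\widehat\chi_mV_{r+m}=e^{\mathrm ir\Lambda}\chi(\Lambda).$$

For all real $\xi$ we have $|e^{\mathrm ir\xi}\chi(\xi)-1|\le2|\xi|^k$. By the spectral theorem [15],

$$\|T\|\le1\qquad\text{and}\qquad\|T\psi-\psi\|_2\le2\|\Lambda^k\psi\|_2\le\|\psi\|_2/(2n).\tag{12}$$

– *A surviving walk.* Let $T_i$ be this operator for the $i$-th ruler. Define $\psi_0=\psi$ and $\psi_i=\mathbf 1_U\cdot T_i\psi_{i-1}$. Since $\mathbf 1_U\psi=\psi$, (12) gives

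$$\|\psi_i-\psi\|_2\le\|\psi_{i-1}-\psi\|_2+\|\psi\|_2/(2n).$$

Hence $\psi_n\ne0$. Define open sets $U_0=U$ and $U_i=U\cap\bigcup_me^{(r_i+m)H_i}U_{i-1}$. By induction, $\psi_i$ vanishes almost everywhere outside $U_i$, so $U_n\ne\emptyset$. Thus there are $g_0,\dots,g_n\in U$ and steps $X_i=(r_i+m_i)H_i$ with $g_i=e^{X_i}g_{i-1}$.

As in lemma 1(a), both $\Pi_i(X)=g_ig_0^{-1}$ and $e^{X_i}=g_ig_{i-1}^{-1}$ are within $3R\le1/2$ of $I$. The last diagonal entry of $e^{X_i}$ is $e^{(r_i+m_i)h}$, so $\|X_i\|=|r_i+m_i|h\le6R$. Hence $|X|\le6R$. □

## B Proofs for Section 4 (Trajectory-based discretization)

*Proof of lemma 2.* (a) By theorem 1, some walk $Y$ through the summary has amplitude $O(K\delta\ln(2\delta^{-K}))=O(\rho)$. If the summary is empty, take the empty walk. This amplitude is at most $1/K$ for small $\delta$, so (7) applies.

(b) Concatenate the summaries, obtaining at most $\delta^{-K-b}$ rulers. Let $Y$ go through them with $|Y|\le1/(7K+b)$. By lemma 1(a), its part $Y^j$ in the $j$-th summary has amplitude at most $3|Y|\le1/K$. So the $j$-th window has a rounding $X^j$ with

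$$|X^j|\le3K(|Y|+\rho),\qquad\|\mathsf{end}(X^j)-\mathsf{end}(Y^j)\|\le\delta^{a+b+1}.$$

Let $X$ be the concatenation of the $X^j$. By lemma 1(b), the partial products of $X$ and $Y$ at the ends of corresponding parts differ by at most $4\delta^{a+1}\le\delta^a\le\rho$. This proves the second condition of (7).

Every partial product of $X$ is a partial product of some $X^j$ times a matrix within $|Y|+\rho\le1$ of $I$. So $|X|\le(6K+1)(|Y|+\rho)$. □

*Proof of lemma 3.* There are finitely many sets $P$, so we fix one. For a phase beginning at rank $u+1$, consider the tuple $\langle\Phi_uB_{i_q}\Phi_u^{-1}\rangle_{q\in P}$ of elements of $\mathfrak g_P$. Let $\mathcal T$ be the closure of the set of these tuples, over all phases with modes $P$ of all $\kappa$-neutral schedules. It is compact by (5).

– *Every tuple of $\mathcal T$ generates $\mathfrak g_P$.* Consider a sequence of phases whose tuples converge to the given one. Passing to a subsequence, the modes first occur in a fixed order $p_1,\dots,p_m$. The component of index $p_j$ is $\beta_j(A_{p_j})$, where

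$$\beta_j(X)=\Psi_j^{-1}X\Psi_j,\qquad\Psi_j=\Phi_{i_{p_j}-1}\Phi_u^{-1}.$$

The matrix $\Psi_j$ is a product of exponentials of multiples of $A_{p_1},\dots,A_{p_{j-1}}$. So $\beta_j^{-1}$ preserves every Lie subalgebra of $\mathfrak g_P$ that contains these matrices.

By (5), $\beta_j$ and $\beta_j^{-1}$ have norm at most $\kappa^2$ on $\mathfrak g_P$. Along a further subsequence, $\beta_j$ converges to an invertible map $\beta_j^*$, whose inverse preserves the same subalgebras. Let $\mathfrak l$ be the algebra generated by the limit tuple $\langle\beta^*_j(A_{p_j})\rangle_j$. If $\mathfrak l$ contains $A_{p_1},\dots,A_{p_{j-1}}$, it is preserved by $(\beta_j^*)^{-1}$, so it contains $A_{p_j}$. By induction, $\mathfrak l=\mathfrak g_P$.

– *Uniformity.* For a generating tuple, the span of the brackets of length at most $\ell$ grows strictly with $\ell$ until it is $\mathfrak g_P$. So some $\nu$ brackets of length at most $\nu$ form a basis. Consider the maximum, over the finitely many choices of $\nu$ such brackets, of

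$$\min\big\{\|\textstyle\sum_jc_jM_j\|\ \big|\ \sum_j|c_j|=1\big\}.$$

This is a continuous function of the tuple and is positive on $\mathcal T$. So it has a positive lower bound on a uniform neighbourhood of $\mathcal T$. Conjugation by $\Phi_u$ is a Lie algebra isomorphism between $\mathfrak g_P$ and $\mathfrak h_V$ that distorts norms by a factor at most $\kappa$. This gives $\gamma$. □

*Proof of lemma 4.* Let $P$ be the set of modes of $W$, $\mathfrak h=\mathfrak h_W$, $\nu=\dim\mathfrak h$, and $D=\dim\mathfrak g$. Define

$$\tau=\delta^{a+D+1},\qquad b=|\mathsf Q|\,D\,(a+D+1)+D+2.$$

Let $X$ be the given rounding. For $i\in W$, let $\widetilde B_i=\Pi^{-1}B_i\Pi$, where $\Pi$ is the partial product of $X$ just before rank $i$. Then $\widetilde B_i\in\mathfrak h$ and $\widetilde B_i=B_i+O(\rho)$.

– *Repeated generators.* Each phase gives a tuple $\langle\widetilde B_{i_q}\rangle_{q\in P}$. These tuples lie in a fixed bounded subset of a space of dimension at most $|\mathsf Q|D$, which is covered by $O(\tau^{-|\mathsf Q|D})$ sets of diameter at most $\tau$. So we can select at least $\delta^{-D-1}$ phases whose tuples are all within $\tau$ of one of them, say $\langle H_q\rangle_{q\in P}$. Lemma 3 applies to this tuple. It gives brackets $M_1,\dots,M_\nu$ of lengths $\ell_1,\dots,\ell_\nu\le D$.

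– *Commutator words.* In $M_j$, replace each $H_q$ by $e^{\delta H_q}$ and each bracket by a group commutator. This gives a word $w_j$ of bounded length in the letters $e^{\pm\delta H_q}$. Let $Z_j=\log w_j$. By lemma 1(c) and (11),

$$Z_j\in\mathfrak h,\qquad\delta^{-\ell_j}Z_j=M_j+O(\delta).$$

So the $\delta^{-\ell_j}Z_j$ form a bounded basis of $\mathfrak h$ satisfying the inequality of lemma 3 with $\gamma/2$. In particular, $\gamma\delta^D/2\le\|Z_j\|=O(\delta)$.

– *The rulers.* For $r\in\mathbb R^\nu$, let $w(r)=e^{r_\nu Z_\nu}\cdots e^{r_1Z_1}$. In the coordinates $\delta^{\ell_j}r_j$, the map $\log w$ sends a fixed neighbourhood of $0$ into $\mathfrak h$. Its second derivatives are uniformly bounded, and so is the inverse of its derivative at $0$.

The logarithm of $(G\,\mathsf{end}(X))^{-1}$ lies in $\mathfrak h$ by lemma 1(c) and has norm $O(\rho)$. By the inverse function theorem, there is $r$ with

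$$w(r)=(G\,\mathsf{end}(X))^{-1},\qquad\|r_jZ_j\|=O(\rho).$$

For all $n\in\mathbb Z^\nu$, we calculate

$$\begin{aligned}
\mathsf{end}(X)\,w(n)\,G&=G^{-1}w(r)^{-1}w(n)\,G&&\text{(choice of }r\text{)}\\
&=e^{(n_\nu-r_\nu)Z'_\nu}\cdots e^{(n_1-r_1)Z'_1}&&\text{(by (2))}
\end{aligned}\tag{13}$$

where $Z'_j=G_j^{-1}Z_jG_j$ and $G_j=e^{r_{j-1}Z_{j-1}}\cdots e^{r_1Z_1}G=I+O(\rho)$. We take the rulers $(-r_j+\mathbb Z)Z'_j$, whose pitch is $O(\delta)$.

– *Realization of a walk.* Let $Y=\langle(n_j-r_j)Z'_j\rangle_j$ with $|Y|\le1/C$, where $C$ is large. Then $\|n_jZ_j\|\le2|Y|+O(\rho)\le1$, so $|n_j|=O(\delta^{-D})$. The word $w(n)=w_\nu^{n_\nu}\cdots w_1^{n_1}$ therefore has at most $\delta^{-D-1}$ letters. Read from right to left, it is a walk with steps $\pm\delta H_q$. Its amplitude is $O(|Y|+\rho)$, hence at most $1/4$.

Assign its successive letters to successive selected phases. For a letter $e^{\pm\delta H_q}$, add $\pm\delta B_i$ to the step of $X$ at the first rank $i$ of mode $q$ in the assigned phase. The resulting walk $X'$ is again a rounding of $W$.

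By (2), each partial product of $X'$ is the corresponding one of $X$ times a partial product of the walk with steps $\pm\delta\widetilde B_i$. Each factor $e^{\pm\delta\widetilde B_i}$ is within $2\delta\tau$ of its letter. By lemma 1(b), the partial products of this last walk are within $8\delta^{-D}\tau=8\delta^{a+1}$ of those of the word. Hence $|X'|=O(|Y|+\rho)$ and

$$\|\mathsf{end}(X')\,G-\mathsf{end}(X)\,w(n)\,G\|\le16\delta^{a+1}\le\delta^a.$$

With (13), this is (8). □

*Proof of lemma 5.* We use induction on $m$, for all $a$ at once. The empty window has the empty summary. Let $W$ have exactly $m\ge1$ modes. Given $a$, take $b$ from lemma 4 and let $J=\lceil\delta^{-b}\rceil$.

– *At most $2J$ phases.* Separate the last configuration from each phase. Then $W$ is a concatenation of at most $4J+1\le\delta^{-b-1}$ windows, each of which is a single configuration or has fewer than $m$ modes. The induction hypothesis with exponent $a+b+2$ and lemma 2(b) give a summary of $W$ with exponent $a$. By lemma 2(a), all these windows $W$ have roundings of amplitude at most $c\rho$, for one constant $c$.

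– *More than $2J$ phases.* Cut $W$ at phase boundaries into $W_1,\dots,W_p$, each with between $J$ and $2J$ phases, the tail being included in $W_p$. Each $W_j$ has algebra $\mathfrak h_W$ and a rounding of amplitude at most $c\rho$. Let $C$ be given by lemma 4 for this $c$.

We claim that for $0\le j<p$, the window $W_1\cdots W_j$ has a rounding of amplitude at most $(4C+1)\rho$ whose end $G$ satisfies $\|G-I\|\le\rho$. This holds for $j=0$ with $G=I$. Whenever it holds for $j$, we have $\log G\in\mathfrak h_W$ by lemma 1(c), so lemma 4 applies to $W_{j+1}$ and $G$.

If $j+1<p$, choose a step of least norm on each of the resulting rulers. This walk $Y$ has at most $\dim\mathfrak g$ steps, so $|Y|=O(\delta)$. By (8), we get a rounding $X'$ of $W_{j+1}$ with

$$|X'|\le2C\rho,\qquad\|\mathsf{end}(X')\,G-I\|=O(\delta)\le\rho.$$

Append $X'$ to the previous rounding. The new partial products $\Pi_i(X')\,G$ are within $(4C+1)\rho$ of $I$, which proves the claim for $j+1$. No constant depends on $j$.

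If $j+1=p$, append in the same way the rounding $X'$ given by (8) for an arbitrary $Y$ with $|Y|\le1/C$. The result is a rounding of $W$ of amplitude at most $(4C+1)(|Y|+\rho)$, whose end is within $\delta^a$ of $\mathsf{end}(Y)$. So the rulers obtained for $W_p$ form a $(4C+1,a)$-summary of $W$. □

*Proof of theorem 2.* By lemmas 5 and 2(a), there is $c$ such that every finite prefix of the schedule has a rounding of amplitude at most $c\rho$. These roundings form a tree under the prefix order. It is finitely branching because $B_i\neq0$. By König's lemma, we can therefore choose $\eta_i\in-d_i+\delta\mathbb Z$ along the whole schedule so that

$$|\eta_i|\le c\rho,\qquad\|E_i-I\|\le c\rho,\qquad\log E_i\in\mathfrak g,\qquad|\overline t_i-t_i|\le2c\rho.\tag{14}$$

Here we used $\|B_i\|\ge1$, lemma 1(c), and the last diagonal entry of $E_i$. If $C\ge5c$, the durations $\overline d_i$ are positive, so they define a $\delta$-sampled retiming.

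Let $t\in[t_{i-1},t_i]\cap[\overline t_{j-1},\overline t_j]$. Since the original durations are at least $5c\rho$, we have $|i-j|\le1$. Let $l=\min(i,j)$. Since $A_q$ commutes with its own exponentials, $\Phi_l^{-1}A_{q_i}\Phi_l=B_i$ and $\Phi_l^{-1}A_{q_j}\Phi_l=B_j$. By (3) and (6),

$$\Phi(t)^{-1}\overline\Phi(t)=e^{(t_l-t)B_i}\,e^{(t-\overline t_l)B_j}\,E_l.$$

If $i=j$, the first two factors combine into $e^{(t_l-\overline t_l)B_i}$. Otherwise $t$ lies between $t_l$ and $\overline t_l$. In both cases, the product is $e^Z$ with $Z\in\mathfrak g$ and $\|Z\|=O(\rho)$. By (5),

$$\overline\Phi(t)\Phi(t)^{-1}=\exp\big(\Phi(t)Z\Phi(t)^{-1}\big)=I+O(\rho).$$

Dropping the added coordinate and enlarging $C$, we get (4). □

*Proof of theorem 3.* Take

$$A_1=\begin{pmatrix}0&-1&0\\1&0&0\\0&0&-1\end{pmatrix},\qquad A_2=\begin{pmatrix}0&0&-\sqrt2\\0&-1&0\\\sqrt2&0&0\end{pmatrix}.$$

Neither mode increases the norm. Over a positive duration, mode 1 preserves the norm of $x$ exactly when $x_3=0$, and mode 2 exactly when $x_2=0$. Each of these planes is invariant under its mode. The schedule alternates $\langle1,\pi\rangle$ and $\langle2,\pi/\sqrt2\rangle$. From $x=(1,0,0)$, the trajectory consists of half-turns of the unit circle in the two planes.

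Consider four consecutive configurations of a $\delta$-sampled retiming, and assume that together they preserve the norm of a nonzero state. At the three switches between them, the state must lie in both planes, hence on the first axis. So one of the two middle durations is a positive multiple of $\pi$ and the other of $\pi/\sqrt2$. They cannot both be multiples of $\delta$.

Thus the product of the four exponentials has norm less than $1$. If $|\overline t_i-t_i|$ is bounded, only finitely many such products occur, so $\overline\Phi(t)\to0$. □

## C Proofs for Section 5 (Trajectory-based discretization of hybrid automata)

*Proof of theorem 4.* Add a coordinate equal to $1$ to each block, so that (9) becomes $\dot x=A_qx$ with $A_q$ block diagonal. Let the invariants lie in the ball of radius $R$. Given $\sigma\in[\![\mathcal H]\!]$, define $\Phi$ by (3) from its schedule, ignoring the resets.

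We check neutrality block by block.

– On a stopwatch, $\Phi(t)$ is a translation and commutes with the corresponding block of every element of $\mathfrak g$.

– On a free oscillator, $\Phi(t)$ is orthogonal.

– Any other block is never reset. There $\Phi(t)$ is a Euclidean isometry mapping $\sigma^j(0)$ to $\sigma^j(t)$, so its translation part has norm at most $2R$. Its matrix and the inverse have norm at most $1+2R$.

So the schedule is $(1+2R)^2$-neutral. Take the retiming (14). Let $\overline\sigma$ start like $\sigma$ and follow the same edges and resets with durations $\overline d_i$. Then $|\lambda(t)-t|=O(\rho)$.

Consider $t\in[t_{i-1},t_i]$, with the state at $t_i$ taken before the reset. By (3) and (6),

$$\overline\Phi(\lambda(t))=\Phi(t)\,e^{yB_i}E_{i-1}\qquad\text{for some }y\text{ with }|y|\le|\eta_i|.$$

Fix a block. Let $l<i$ be the rank of the switch at which it was last reset, or $l=0$ if there is none. Both trajectories give it the same value $z$ just after that switch. Restricting all matrices to this block,

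$$\overline\sigma(\lambda(t))=\overline\Phi(\lambda(t))\,\overline\Phi_l^{-1}z=\Phi(t)\big(e^{yB_i}E_{i-1}E_l^{-1}\big)\Phi(t)^{-1}\,\sigma(t).$$

By (14) and lemma 1(c), the middle factor is the exponential of an element of $\mathfrak g$ of norm $O(\rho)$. By neutrality and boundedness of $\sigma$, we get $\|\overline\sigma(\lambda(t))-\sigma(t)\|=O(\rho)$.

For large $C$, the trajectory $\overline\sigma$ therefore satisfies the guards, invariants, and minimal duration of $\mathcal H^\varepsilon$, and $\langle\sigma,\overline\sigma\rangle\in R_\varepsilon$. □

## D Proofs for Section 6 (Transition-based discretization)

*Proof of theorem 5.* We identify $\Phi(t)$ with a unit quaternion and write $x\cdot y$ for the scalar product. The schedule is made of *runs*. Run $n$ has mode $a_n=\mathbf i$ for odd $n$ and $a_n=\mathbf j$ for even $n$. It consists of $k$ configurations of duration $1$, followed by one whose duration is chosen below. Let $\ell_n$ be its total duration.

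We apply (6) to runs instead of configurations. Thus $\eta_n=\overline\ell_n-\ell_n$, $B_n$ is a unit pure quaternion, and

$$E_n=(\cos\eta_n+\sin\eta_n\,B_n)\,E_{n-1}.$$

– *The schedule.* Since the lookahead is $k$, the value of $E_{n-1}$ is determined before $\ell_n$ is chosen. As $a_n$ and $a_{n+1}$ anticommute,

$$B_{n+1}=\Phi_{n-1}^{-1}\,e^{-2\ell_na_n}a_{n+1}\,\Phi_{n-1}.$$

This quaternion is orthogonal to $B_n$ and to $1$. As a function of $\ell_n$, it has speed $2$ and changes sign when $\ell_n$ increases by $\pi/2$. So $B_{n+1}\cdot E_{n-1}=B_{n+1}\cdot(E_{n-1}-1)$ vanishes for some value of $\ell_n$ in $[k+2,k+4]$.

Choose $\ell_n\in\delta(\mathbb Z+\frac12)$ within $\delta/2$ of this value. The last duration of the run then lies in $[1,5]$, and

$$|\eta_n|\ge\delta/2,\qquad|B_{n+1}\cdot E_{n-1}|\le\delta\,\|E_{n-1}-1\|.\tag{15}$$

– *The error grows.* Assume that the retiming is $\frac1{20}$-accurate. Then $|\eta_n|\le0.1$. Since trajectories on the unit sphere have speed $1$, we also have $\|E_n-1\|\le0.1$. So $u_n\triangleq\operatorname{Re}E_n\ge0.995$. By (15) and $B_{n+1}\cdot B_n=0$,

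$$\begin{aligned}
|B_{n+1}\cdot E_n|&\le|B_{n+1}\cdot E_{n-1}|+|\eta_n|\,\big|B_{n+1}\cdot\big(B_n(E_{n-1}-1)\big)\big|\\
&\le0.1\,(\delta+|\eta_n|)\le0.3\,|\eta_n|.
\end{aligned}$$

Therefore

$$\begin{aligned}
u_{n+1}&=u_n\cos\eta_{n+1}-(B_{n+1}\cdot E_n)\sin\eta_{n+1}\\
&\le u_n-0.4\,\eta_{n+1}^2+0.3\,|\eta_n\eta_{n+1}|\\
&\le u_n-0.25\,\eta_{n+1}^2+0.15\,\eta_n^2.
\end{aligned}$$

So the positive quantity $u_n+0.15\,\eta_n^2$ decreases by at least $0.1\,\eta_{n+1}^2\ge\delta^2/40$ at every run, a contradiction. □
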